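# Selecting Across Estimator Families for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one selection procedure that competes with all of the main families of off-policy estimators: importance weighting, fitted Q evaluation over nested classes, model-based estimators, marginalized importance weighting, and partial importance weighting. Its error matches the best of their error bounds, up to a constant factor and an additive term of order $n^{-1/2}$. The biases are unknown and need not be monotone. The procedure needs a bound $C$ on the coverage coefficient.

We then determine the price of model selection in offline policy optimization, answering a question of Lee et al. (2022a). The oracle inequality with factor $\sqrt C$ holds for evaluation but is false for optimization, where the optimal factor at horizon $H$ is $\Theta(HC)$. If $C$ is unknown, the optimal factor is exponential in $H$ for both tasks. If only an optimal policy is covered, no selection procedure is uniformly consistent.

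## 1 Introduction

Off-policy evaluation predicts the value of a target policy from data gathered by a logging policy. The available estimators succeed for unrelated reasons. Importance weighting needs a short horizon. Fitted Q evaluation (FQE) needs a function class that is nearly closed under Bellman backups. Model-based methods need accurate dynamics, and marginalized importance weighting needs accurate occupancy ratios. A practitioner rarely knows which condition holds, and each family has its own hyperparameters.

Su et al. (2020) introduced SLOPE, which selects among estimators whose bias bounds increase as their confidence widths shrink. This covers bandwidths and truncation horizons. It does not cover the choice between families, or even the choice of a function class for FQE. Enlarging a class also enlarges the set of backups that it must approximate, so its error bound can move in either direction.

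In this paper, we prove an oracle inequality that holds across these families and their hyperparameters (Theorem 3 and Corollary 4). We also determine how far such guarantees extend. Consider nested value classes and a bound of the form
$$\text{loss}\le K\cdot\min_k\{\text{inherent Bellman error of class }k+\text{estimation error of class }k\}.$$
If the best class were known, $K=O(\sqrt C)$ would be attainable. The table shows what is attainable when the class must be selected, from independent transitions and with an unknown logging policy.

| Task | Policies covered | $C$ given | Factor $K$ |
|---|---|---|---|
| Evaluation | the target | yes | $O(\sqrt C)$ (Corollary 4) |
| Optimization | all | yes | $\Theta(HC)$ (Theorems 6 and 7) |
| Either | all | no | between $(C/8)^{H/2}$ and $4(25C)^{H/2}$ (Theorem 5) |
| Optimization | an optimal one | yes | no finite factor (Theorem 8) |

The technical obstacle is that held-out data certify only *lower* bounds on Bellman error. A candidate may look accurate because nothing available can expose its error. We call these lower bounds audits, and we use them as the widths in Lepski's rule.

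The key observation is that the estimators can be ordered so that *the condition that makes one of them accurate also makes the audits of all its predecessors accurate*. A Bellman-closed class audits its subclasses. An accurate model or occupancy ratio audits every value function. Later candidates may be audited wrongly, but the rule lets them move the answer only within the widths of earlier ones.

**Related work.** Our comparison rule is due to Lepski (1990). Su et al. (2020) and Tucker and Lee (2021) use it with confidence widths and monotone bias. Methods based on surrogates for the mean squared error (Thomas and Brunskill, 2016; Nie et al., 2024) do not come with a comparable oracle inequality.

The closest work is ModBE (Lee et al., 2022a), which selects among nested value classes. It competes with the smallest *exactly* Bellman-complete class, if there is one. Otherwise its bound charges each class for approximating the backups of the *largest* class. That charge can be a constant even when the class's own error is tiny. Lee et al. ask whether the class's own error can be used instead, and the table answers this question.

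Our regression audit is the loss difference of Antos et al. (2008), whose one-sided validity is also used by ModBE. Other regression-based selectors need computable bounds on the regression errors (Farahmand and Szepesvári, 2011) or accurate regressions for all candidates (Zitovsky et al., 2023). Using candidate models as regressors is due to Liu et al. (2025).

Tournaments select among unordered Q-functions under conditions beyond ordinary coverage, such as pushforward coverage or coercivity (Xie and Jiang, 2021; Liu et al., 2025; van der Laan et al., 2026). The last paper also selects among occupancy ratios. Our subroutine for ratios applies Scheffé's method (Devroye and Lugosi, 2001) to the flow equations of Liu et al. (2018) and Uehara et al. (2020).

Our lower bounds hide latent states among many observed ones, as in Foster et al. (2022) and Jia et al. (2024). Lee et al. (2022b) and Liu et al. (2026) prove different obstructions under partial coverage, for class-dependent coverage in linear bandits and for a single $Q^\star$-complete class, respectively.

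## 2 Setup

We consider an episodic MDP with horizon $H$, finitely many actions, and a finite but arbitrarily large state space. Rewards lie in $[-1/H,1/H]$, with any discounting absorbed into them. Let $d_h^\pi$ be the law of $(x_h,a_h)$ under a policy $\pi$. For the logging policy $\pi_{\rm L}$, write $\mu_h=d_h^{\pi_{\rm L}}$, and let $\|\cdot\|_h$ be the $L^2(\mu_h)$ norm. A policy is *$C$-covered* if $d_h^\pi\le C\mu_h$ for all $h$.

A dataset contains, for each $h$, $n$ i.i.d. tuples $(x,a,r,x')$ with $(x,a)\sim\mu_h$. With *transition data* the steps are independent. With *trajectory data* the tuples come from $n$ episodes. We have independent training and holdout datasets. We write $\mathbb E_h$ and $\hat{\mathbb E}_h$ for population and holdout averages at step $h$. Upper bounds hold for both kinds of data unless stated otherwise.

In *evaluation*, the loss is the absolute error in estimating the value $\theta^\star$ of a target policy $\pi_{\rm T}$, and we set $V_f(x)=\mathbb E_{a\sim\pi_{\rm T}(x)}f(x,a)$. In *optimization*, the loss is the suboptimality of the returned policy, and we set $V_f(x)=\max_af(x,a)$. In both cases, $(Tf)(x,a)=\mathbb E[r+V_f(x')\mid x,a]$.

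A value candidate is a sequence $f=(f_h)$ of $[-1,1]$-valued functions, with $f_{H+1}=0$. A class $\mathcal F=(\mathcal F_h)$ is a sequence of finite sets of such functions, with $\mathcal F_{H+1}=\{0\}$ and $|\mathcal F|:=\max_h|\mathcal F_h|$. The Bellman error and the inherent Bellman error after step $\eta$ are
$$\mathrm{be}_\eta(f)=\sum_{h>\eta}\|f_h-Tf_{h+1}\|_h,\qquad \mathrm{apx}_\eta(\mathcal F)=\sum_{h>\eta}\max_{f\in\mathcal F_{h+1}}\min_{g\in\mathcal F_h}\|g-Tf\|_h .$$

Throughout, $M$ bounds the length of each list of inputs, $c$ denotes a universal constant, and
$$\sigma^2=\frac{100\log(24HM^3/\delta)}{n},\qquad \sigma_k^2=\frac{100\log(24HM^3|\mathcal F^k|^2/\delta)}{n}.$$

## 3 General Development

Let $\theta_1,\dots,\theta_N$ be estimates of a point $\theta^\star$ in a space with pseudometric $d$. Let $a_1,\dots,a_N\ge0$ be observable widths.

**Prefix validity.** We ask only that the widths be approximately valid up to some unknown index.

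**Assumption 1** (Prefix validity at $(k,\varepsilon)$). We have $a_k\le\varepsilon$, and $d(\theta_j,\theta^\star)\le a_j+\varepsilon$ for all $j\le k$.

Nothing is assumed about indices after $k$, and the widths need not be monotone.

**The selection rule.** We select
$$\hat\imath=\max\{j:\ d(\theta_j,\theta_i)\le4a_i\text{ for all }i<j\}.\tag{1}$$

**Theorem 1.** *Whenever Assumption 1 holds at $(k,\varepsilon)$, we have $d(\theta_{\hat\imath},\theta^\star)\le6\varepsilon$.*

Taking confidence widths for the $a_j$ recovers a guarantee of the SLOPE type. We will mainly use estimates of *bias* instead.

**Audits.** An *auditor* is any map $\hat T$, built from the training data, that sends $f_{h+1}$ to a $[-2,2]$-valued estimate of $Tf_{h+1}$. It may be a regression algorithm or the backup operator of a fitted model. Given auditors $\hat T^1,\hat T^2,\dots$, define
$$\hat b_h(f)=\Big(2\max_l\big[\hat{\mathbb E}_h(f_h-y)^2-\hat{\mathbb E}_h(\hat T^lf_{h+1}-y)^2\big]_+\Big)^{1/2},\qquad y=r+V_{f_{h+1}}(x').$$
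The error of the best auditors on $f$ is
$$\mathrm{aud}_\eta(f)=\sum_{h>\eta}\min_l\|\hat T^lf_{h+1}-Tf_{h+1}\|_h .$$

**Lemma 2.** *Let $f^1,f^2,\dots$ be candidates built from the training data. With probability at least $1-\delta$, for every candidate $f$ and every $\eta$,*
$$\mathrm{be}_\eta(f)-2\,\mathrm{aud}_\eta(f)-2H\sigma\ \le\ \sum_{h>\eta}\hat b_h(f)\ \le\ 2\,\mathrm{be}_\eta(f)+2H\sigma .$$

The upper bound holds however poor the auditors are. Our guarantees are stated in terms of the unknown quantities
$$E_\eta(k)=\mathrm{be}_\eta(f^k)+\max_{j\le k}\mathrm{aud}_\eta(f^j).$$

## 4 Application 1: off-policy evaluation

We are given a number $C$ such that $\pi_{\rm T}$ is $C$-covered. Besides the value candidates and auditors, we use two kinds of importance weights.

**Marginalized weights.** Let $\mathcal W$ be an unordered set of estimates $w=(w_h)$ of $d_h^{\pi_{\rm T}}/\mu_h$, built from the training data. They take values in $[0,C]$, and we include $w\equiv1$. For a test function $\phi$, let
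$$R_h(w,\phi)=\mathbb E_h[w_h\phi]-\mathbb E_{h-1}[w_{h-1}V_\phi(x')],$$
where the second term is $\mathbb E_1V_\phi(x)$ if $h=1$. Let $\hat R_h$ be its holdout version. The standard bound on the bias of $\sum_h\hat{\mathbb E}_h[w_hr]$ is the flow error
$$\mathrm{flow}(w)=\sum_h\max_{|\phi|\le1}|R_h(w,\phi)|.$$

**Partial importance weighting.** Suppose that we have trajectories and know $\pi_{\rm L}$. Let $\rho_h$ be the product of the first $h$ action probability ratios, each at most $p_{\max}$. Let $\hat\theta_{j,\eta}$ be the holdout average of
$$\sum_{h\le\eta}\rho_hr_h+\rho_\eta V_{f^j_{\eta+1}}(x_{\eta+1}),$$
and put $\mathrm{cnf}(\eta)=\sigma p_{\max}^{\eta/2}+\sigma^2p_{\max}^{\eta}$. The choice $\eta=0$ is the direct estimate, and $\eta=H$ is ordinary importance weighting. Without trajectories or propensities, we restrict everything below to $\eta=0$.

**The procedure.**

1. Discard each $w\in\mathcal W$ with $\hat{\mathbb E}_hw_h>3$ for some $h$. Among the rest, let $\hat w$ minimize $\sum_h\max_{\phi\in\Phi_h}|\hat R_h(w,\phi)|$. Here $\Phi_h$ consists of all $f^j_h$ and all $\mathrm{sign}(w_h-w'_h)$ with $w,w'\in\mathcal W$.
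2. For each $\eta$, list the estimates $\hat\theta_{1,\eta},\hat\theta_{2,\eta},\dots$ with widths
$$a_j=\sqrt C\sum_{h>\eta}\hat b_h(f^j)+\Big|\sum_{h>\eta}\hat{\mathbb E}_h\big[\hat w_h\big(f^j_h-r-V_{f^j_{h+1}}(x')\big)\big]\Big|.$$
Append $\sum_h\hat{\mathbb E}_h[\hat w_hr]$ with width zero. Apply (1) and call the result $\hat\theta_\eta$.
3. Apply (1) to $\hat\theta_H,\dots,\hat\theta_0$, in this order, with widths $6\,\mathrm{cnf}(\eta)$. Clip the result to $[-1,1]$ and call it $\hat\theta$.

### 4.1 Theory

**Theorem 3.** *With probability at least $1-\delta$,*
$$|\hat\theta-\theta^\star|\le c\min\Big\{\min_{k,\eta}\big\{\mathrm{cnf}(\eta)+\sqrt C\,E_\eta(k)\big\},\ \min_{w\in\mathcal W}\mathrm{flow}(w)\Big\}+cH\sqrt C\,\sigma .$$

The candidates and auditors are black boxes. They may differ in architecture, learning rate or training objective, and the procedure uses no measure of their complexity.

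To obtain a concrete bound, take nested classes $\mathcal F^1\subseteq\mathcal F^2\subseteq\cdots$ and any fitted MDP models with rewards in the stated range. List the FQE solutions in the order of their classes, followed by the Q-functions of the models in any order. As auditors, use least squares over each class and the backup operator $\hat T^m$ of each model $m$. Define the error of a model by
$$\mathrm{mod}_\eta(m)=\sum_{h>\eta}\Big\|\max_{|f|\le1}|\hat T^mf-Tf|\Big\|_h .$$

**Corollary 4** (Oracle inequality across families). *With probability at least $1-2\delta$, the error $|\hat\theta-\theta^\star|$ is at most $cH\sqrt C\sigma$ plus $c$ times the smallest of*
$$\min_{k,\eta}\Big\{\mathrm{cnf}(\eta)+\sqrt C\big(\mathrm{apx}_\eta(\mathcal F^k)+(H-\eta)\sigma_k\big)\Big\},$$
$$\min_{m,\eta}\big\{\mathrm{cnf}(\eta)+\sqrt C\,\mathrm{mod}_\eta(m)\big\},\qquad\text{and}\qquad\min_{w\in\mathcal W}\mathrm{flow}(w).$$

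Each class is charged only for its own inherent Bellman error and its own size. No class has to be complete, and larger classes may be arbitrarily misspecified. Apart from evaluating the models, the computation consists of $O(M^2H)$ regressions and polynomially many averages.

### 4.2 Lower bounds

The corollary uses nested classes and a known $C$. Nestedness cannot simply be dropped. A class containing only the true Q-function is complete, and Jia et al. (2024) show that evaluation with two candidate Q-functions, one of them correct, can need superpolynomially many samples despite polynomial coverage. We now show that knowledge of $C$ is also necessary.

Say that a learner *attains the factor* $K(C,H)<\infty$ if the following holds for every $n$ and $C$, every nested sequence of classes, and every instance in which all policies are $C$-covered. With probability at least $2/3$,
$$\text{loss}\le K(C,H)\min_k\{\mathrm{apx}_0(\mathcal F^k)+H\sigma_k\},\tag{2}$$
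where $\delta=1/6$. The learner is not given $\pi_{\rm L}$.

**Theorem 5.** *Consider either evaluation or optimization, and learners that are not given $C$.*

1. *Every attainable factor satisfies $K(C,H)\ge(C/8)^{H/2}$ for all integers $C\ge16$ and $H\ge2$, for both kinds of data.*
2. *With transition data, cross-validating the class at each step of fitted Q iteration attains $K(C,H)=4(25C)^{H/2}$.*

Thus supplying the single number $C$ removes an exponential dependence on the horizon.

## 5 Application 2: policy optimization

We now use the Bellman optimality operator. As in Lee et al. (2022a), all policies are $C$-covered. Apply (1) to the candidates $f^1,f^2,\dots$ themselves, with
$$d(f,g)=\max_h\big(\hat{\mathbb E}_h(f_h-g_h)^2\big)^{1/2},\qquad a_j=2\sqrt C\sum_h\hat b_h(f^j).$$
Return the greedy policy of the selected candidate.

### 5.1 Theory

**Theorem 6.** *With probability at least $1-\delta$, the returned policy has suboptimality at most*
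$$124\,HC\,\big(\min_kE_0(k)+H\sigma\big).$$
*In particular, with fitted Q iteration over nested classes and least squares auditors, the procedure attains (2) with $K=O(HC)$.*

### 5.2 Lower bounds

This factor exceeds the one for a known class by $H\sqrt C$. The excess is unavoidable.

**Theorem 7.** *Let $C\ge12$ and $H\ge3$ be integers. With transition data, every factor attainable for optimization satisfies $K(C,H)\ge(H-2)C/24$, even if the learner is given $C$. For $H=3$ this also holds with trajectory data.*

Pessimistic algorithms need only one good policy to be covered, provided that the value class is complete for every policy under consideration (Xie et al., 2021). Our last result shows that this guarantee does not survive a choice between two nested classes.

**Theorem 8.** *For every $n$ and every learner using transition data, there is an instance with $H=3$, two given policies, and classes $\mathcal F^1\subseteq\mathcal F^2$ with $|\mathcal F^2|\le3$, such that:*

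1. *one of the two policies is optimal and $4$-covered;*
2. *one of the two classes is exactly complete for the optimality operator and for the operators of both policies;*
3. *with probability more than $1/3$, the learner's suboptimality exceeds $1/25$.*

## 6 Discussion

Given a coverage bound, the main families of off-policy estimators can be compared from data, without monotone bias. For nested value classes, selection costs a constant factor in evaluation and a further factor of order $H\sqrt C$ in optimization.

Like SLOPE, our procedure competes with error bounds rather than realized errors. These bounds do not include the product-form bias bounds of doubly robust estimators. Our lower bounds concern an unknown logging policy, and the factor $H$ in Theorem 7 is proved only for transition data. We have not optimized constants or studied the procedure empirically.

## A Proofs

We use Bernstein's inequality in the following form. If $\mathrm{Var}(X)\le v$ and $|X-\mathbb EX|\le b$, then with probability at least $1-2e^{-\iota}$, the average of $n$ independent copies is within $\sqrt{2v\iota/n}+2b\iota/(3n)$ of $\mathbb EX$.

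Take $\iota=\log(24HM^3/\delta)$, so that $\sigma^2=100\iota/n$. Conditionally on the training data, the proofs of Lemma 2 and Theorems 3 and 6 involve at most $12HM^3$ fixed holdout averages. We work on the event, of probability at least $1-\delta$, that the inequality holds for all of them.

### A.1 Proofs for Section 3

**Proof of Theorem 1.** Let $m\le k$ be the first index with $a_m\le\varepsilon$. Then $d(\theta_m,\theta^\star)\le2\varepsilon$. For $i<m$ we have $a_i>\varepsilon$, so
$$d(\theta_m,\theta_i)\le2\varepsilon+a_i+\varepsilon\le4a_i.$$
Hence $\hat\imath\ge m$. By (1), $d(\theta_{\hat\imath},\theta_m)\le4a_m\le4\varepsilon$, and the triangle inequality finishes the proof. ∎

**Proof of Lemma 2.** Fix $f$ and $h$, and let $t=Tf_{h+1}$. For a fixed $[-2,2]$-valued function $u$, put $e_u=\|u-t\|_h$ and
$$X_u=(u-y)^2-(t-y)^2=(u-t)(u+t-2y).$$
Then $\mathbb E_hX_u=e_u^2$, $\mathbb E_hX_u^2\le64e_u^2$ and $|X_u|\le16$. Bernstein's inequality and the AM–GM inequality give
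$$|\hat{\mathbb E}_hX_u-e_u^2|\le e_u^2/2+\sigma^2.\tag{3}$$
Apply (3) to $u=f_h$ and to each $g=\hat T^lf_{h+1}$, and subtract. For every such $g$,
$$e_{f_h}^2-3e_g^2-4\sigma^2\le\hat b_h(f)^2\le3e_{f_h}^2+4\sigma^2.$$
It follows that $e_{f_h}-2e_g-2\sigma\le\hat b_h(f)\le2e_{f_h}+2\sigma$. Choose the best $g$ and sum over $h>\eta$. ∎

### A.2 Proofs for Section 4.1

**Proof of Theorem 3.** The error is at most $2$, so we may assume $C\sigma^2\le1$. Write $d_h=d_h^{\pi_{\rm T}}$. Let $P$ be the transition kernel on state-action pairs under $\pi_{\rm T}$, and let $\langle\nu,\phi\rangle=\int\phi\,d\nu$.

*Concentration.* The variable averaged in $\hat\theta_{j,\eta}$ is bounded by $2p_{\max}^\eta$. Since $\mathbb E\rho_h^2\le p_{\max}^h$, its second moment is at most $4p_{\max}^\eta$. Its average therefore deviates by at most $\mathrm{cnf}(\eta)$. Telescoping its mean gives
$$\Big|\hat\theta_{j,\eta}-\theta^\star-\sum_{h>\eta}\langle d_h,f^j_h-Tf^j_{h+1}\rangle\Big|\le\mathrm{cnf}(\eta).\tag{4}$$

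Since $\mathbb E_hw_h^2\le C\,\mathbb E_hw_h$, we have $|\hat{\mathbb E}_hw_h-\mathbb E_hw_h|\le\frac12\mathbb E_hw_h+\frac1{50}$. Every $w$ that survives step 1 thus has $\mathbb E_hw_h\le7$ and $\|w_h\|_h\le3\sqrt C$. The weighted averages in the procedure have the form $\hat{\mathbb E}_h[w_hu]$ with $|u|\le3$. For surviving $w$, each is within $2\sqrt C\sigma$ of its mean.

*The selected weights.* Let $w^\circ$ minimize the flow error. If $\mathrm{flow}(w^\circ)>1/2$, the flow bound in the theorem is trivial, and we set $\omega=\infty$. Otherwise set $\omega=\mathrm{flow}(w^\circ)+8H\sqrt C\sigma$.

The kernel $P$ does not increase the $\ell_1$ norm of signed measures, so $\|\mu_hw^\circ_h-d_h\|_1\le\mathrm{flow}(w^\circ)$. When $\omega<\infty$, this gives $\mathbb E_hw_h^\circ\le3/2$, so $w^\circ$ survives. Each $\hat R_h$ is within $4\sqrt C\sigma$ of $R_h$, and hence
$$\sum_h\max_{\phi\in\Phi_h}|R_h(\hat w,\phi)|\le\omega .$$

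Let $D_h=\|\mu_h(\hat w_h-w_h^\circ)\|_1$, with $D_0=0$. Testing against $\phi=\mathrm{sign}(\hat w_h-w^\circ_h)$ gives
$$D_h\le D_{h-1}+|R_h(\hat w,\phi)|+|R_h(w^\circ,\phi)|.$$
So $D_h\le2\omega$, and $\nu_h:=\mu_h\hat w_h-d_h$ satisfies $\|\nu_h\|_1\le3\omega$. As $|r|\le1/H$, the estimate appended in step 2 has error at most $4\omega$.

Let $\bar r_h$ be the mean reward function. For any value candidate $f$ and any $\eta<H$, regrouping terms gives
$$\sum_{h>\eta}\langle\nu_h,f_h-Tf_{h+1}\rangle=\langle\nu_{\eta+1},f_{\eta+1}\rangle+\sum_{h>\eta+1}R_h(\hat w,f_h)-\sum_{h>\eta}\langle\nu_h,\bar r_h\rangle.$$
Since $f_h\in\Phi_h$, this is at most $7\omega$ in absolute value. Combining it with (4) and the second term of $a_j$, we obtain
$$|\hat\theta_{j,\eta}-\theta^\star|\le a_j+8\omega+\mathrm{cnf}(\eta)\qquad\text{for all }j.$$
For $\eta=H$ this follows from (4) alone. Thus the list in step 2 is prefix valid at its last index, with $\varepsilon=8\omega+\mathrm{cnf}(\eta)$.

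*The value candidates.* Fix $k$. Lemma 2 and $\|\hat w_h\|_h\le3\sqrt C$ give
$$a_k\le\sqrt C\big(5\,\mathrm{be}_\eta(f^k)+4H\sigma\big),$$
whether or not $\hat w$ is accurate. By (4), coverage and Lemma 2,
$$|\hat\theta_{j,\eta}-\theta^\star|\le\mathrm{cnf}(\eta)+\sqrt C\,\mathrm{be}_\eta(f^j)\le a_j+\mathrm{cnf}(\eta)+2\sqrt C\big(\mathrm{aud}_\eta(f^j)+H\sigma\big).$$
The list is therefore prefix valid at $k$, with $\varepsilon=\mathrm{cnf}(\eta)+5\sqrt C(E_\eta(k)+H\sigma)$.

*Selecting the horizon.* Let
$$B(\eta)=\min\Big\{8\omega,\ 5\sqrt C\big(\min_kE_\eta(k)+H\sigma\big)\Big\}.$$
Theorem 1 gives $|\hat\theta_\eta-\theta^\star|\le6B(\eta)+6\,\mathrm{cnf}(\eta)$. Since $B$ is nonincreasing, the list in step 3 is prefix valid at the position of any $\eta$, with $\varepsilon=6B(\eta)+6\,\mathrm{cnf}(\eta)$. Applying Theorem 1 again,
$$|\hat\theta-\theta^\star|\le36\min_\eta\{B(\eta)+\mathrm{cnf}(\eta)\}.$$
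The claim follows because $\mathrm{cnf}(0)\le2\sigma$. ∎

**Proof of Corollary 4.** Apply (3) on the training data, with $\sigma_k$ in place of $\sigma$, to all pairs $(u,f_{h+1})\in\mathcal F^k_h\times\mathcal F^k_{h+1}$ and all $h,k$. These bounds hold together with probability at least $1-\delta$. On this event, for any $f\in\mathcal F^k_{h+1}$, the least squares fit $\hat g\in\mathcal F_h^k$ to its targets satisfies
$$\|\hat g-Tf\|_h\le2\min_{g\in\mathcal F^k_h}\|g-Tf\|_h+2\sigma_k.\tag{5}$$
By nestedness, (5) applies to $f^j_{h+1}$ for every $j\le k$. For $j=k$, the fit is $f_h^k$ itself. Consequently,
$$E_\eta(k)\le4\,\mathrm{apx}_\eta(\mathcal F^k)+4(H-\eta)\sigma_k.\tag{6}$$

The Q-function of model $m$ has Bellman error at most $\mathrm{mod}_\eta(m)$. The auditor $\hat T^m$ has error at most $\mathrm{mod}_\eta(m)$ on every candidate. So $E_\eta\le2\,\mathrm{mod}_\eta(m)$ at the position of that model. Now apply Theorem 3. ∎

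### A.3 Proofs for Section 5.1

**Proof of Theorem 6.** Let $Q$ be the optimal Q-function. For any candidate $f$,
$$|f_h-Q_h|(x,a)\le|f_h-Tf_{h+1}|(x,a)+\mathbb E\Big[\max_{a'}|f_{h+1}-Q_{h+1}|(x',a')\ \Big|\ x,a\Big].$$
Unroll this along the policy that follows $\pi_{\rm L}$ through step $h$ and then takes the maximizing actions. That policy is $C$-covered, so Minkowski's and Jensen's inequalities give
$$\|f_h-Q_h\|_h\le\sqrt C\,\mathrm{be}_0(f).$$

The variable $(f_h-Q_h)^2$ lies in $[0,4]$, so it satisfies the analogue of (3). Hence
$$d(f,Q)\le2\max_h\|f_h-Q_h\|_h+\sigma,\qquad\max_h\|f_h-Q_h\|_h\le2d(f,Q)+2\sigma .$$
By Lemma 2, we have $a_k\le4\sqrt C(\mathrm{be}_0(f^k)+H\sigma)$ and
$$d(f^j,Q)\le a_j+4\sqrt C\big(\mathrm{aud}_0(f^j)+H\sigma\big)+\sigma .$$
So Assumption 1 holds at $k$ with $\varepsilon=5\sqrt C(E_0(k)+H\sigma)$. By Theorem 1, the selected $f$ satisfies
$$\max_h\|f_h-Q_h\|_h\le62\sqrt C\,(E_0(k)+H\sigma).$$

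Let $\hat\pi$ be greedy for $f$, and let $\pi^\star$ be greedy for $Q$. The suboptimality of $\hat\pi$ is
$$\sum_h\mathbb E^{\hat\pi}\big[Q_h(x_h,\pi^\star)-Q_h(x_h,\hat\pi)\big]\le\sum_h\mathbb E^{\hat\pi}\big[|f_h-Q_h|(x_h,\pi^\star)+|f_h-Q_h|(x_h,\hat\pi)\big].$$
By coverage, this is at most $2H\sqrt C\max_h\|f_h-Q_h\|_h$, which proves the first claim. The proof of (6) applies unchanged to the optimality operator and gives the second. ∎

### A.4 Proofs for Sections 4.2 and 5.2

**Hiding types.** A *typed instance* is a finite MDP, with a logging policy, whose states are pairs (cell, type). Rewards depend only on the cell and the action. Every state has positive rational probability under logging.

The *average* of a typed instance has the cells as its states, with one type per cell. Its logging policy and transitions are the conditional laws, under logging, of the action given the cell and of the next cell given the cell and action. It has the same initial law on cells. By induction on $h$, an instance and its average generate the same transition data once types are erased.

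An *expansion* replaces each cell by $N$ states and labels them with types in the proportions seen under logging. Whenever the typed instance enters a pair (cell, type), the expansion enters a uniformly random state with that label. The expansion is a fully observed MDP, but the learner is not told the labels. Expansion preserves optimal values and coverage coefficients. It also preserves the inherent Bellman errors of classes that depend only on cells and actions.

**Lemma 9.** *Fix $n$ and two typed instances whose data have the same law once types are erased. Suppose that the learner's other inputs are the same in both and depend only on cells. If the learner has loss at most $\ell_i$ with probability at least $2/3$ on every expansion of instance $i$, then a single output has loss at most $\ell_i$ in instance $i$ for both $i=1,2$. This output is a number in evaluation, and a policy that depends only on cells in optimization.*

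*Proof.* Draw the labels uniformly at random and let $N\to\infty$. The data involve at most $4nH$ draws of a state, so with probability $1-o(1)$ no state is drawn twice. Given this event and the typed data, the states drawn in each cell are uniformly random distinct states. Thus the two laws of the learner's input, and hence of its output, are $o(1)$ apart in total variation.

In optimization, let $\bar\pi$ be the average of the output $\hat\pi$ over each cell. The value of $\hat\pi$ equals the value, in the typed instance, of its average over each (cell, type) group. Given the data and the labels of the observed states, the remaining labels are uniformly arranged. By Chebyshev's inequality, each group average differs from $\bar\pi$ by $o(1)$ in probability. We may therefore replace the output by $\bar\pi$.

Fix $t>0$. For each $i$, the event that the output has loss at most $\ell_i+t$ in instance $i$ now has probability at least $2/3-o(1)$ under either law. The two events intersect. Let $t\to0$ and use compactness. ∎

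We apply the lemma as follows in the next two proofs. We give a typed instance $\mathsf P$, with average $\bar{\mathsf P}$, and define $f_h=\bar r_h$ for $h<H$ and $f_H=0$. In both constructions $V_{f_h}=0$ for $h\ge2$. So $Tf_{h+1}=f_h$ for $h<H$, in both $\mathsf P$ and $\bar{\mathsf P}$. Set
$$\mathcal F^1_h=\{f_h\},\qquad\mathcal F_h^2=\{f_h,\bar Q_h\},$$
where $\bar Q$ is the Q-function of $\bar{\mathsf P}$. Then $\mathrm{apx}_0(\mathcal F^1)=\|\bar r_H\|_H$ in $\mathsf P$, and $\mathrm{apx}_0(\mathcal F^2)=0$ in $\bar{\mathsf P}$.

Suppose that a learner attains (2). Apply Lemma 9, let $n\to\infty$, and use compactness again. We obtain
$$\text{an output with loss }0\text{ in }\bar{\mathsf P}\text{ and loss at most }K(C,H)\,\|\bar r_H\|_H\text{ in }\mathsf P.\tag{7}$$

**Proof of Theorem 5, part 1.** Let $p=2/C\le1/8$, $s=1/(2-p)$ and $\beta=s^{H-1}/H$. There is a live cell at every step and a dead cell at every step after the first. The episode starts live, and dead cells lead to dead cells. The actions are *go* and *stop*, and the target policy always goes. Stopping at step 1 pays $\beta/2$. Going in the live cell at step $H$ pays $1/H$. All other rewards are zero.

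In $\mathsf P$, a live state at step $h<H$ is independently *good* with probability $p$ and *bad* otherwise. Whatever the action, a good state leads to the live cell and a bad state leads to the dead cell. The logging policy goes with probability $1/C$ in bad states and in the last live cell. It is uniform elsewhere.

Actions do not affect transitions, so all policies are $C$-covered. Also,
$$\|\bar r_H\|_H=H^{-1}(p^{H-1}/C)^{1/2}\le H^{-1}p^{H/2}.$$
Types are drawn afresh at each step, so $\mathsf P$ and $\bar{\mathsf P}$ generate the same cell-level trajectories. Every state-action pair of $\bar{\mathsf P}$ has positive logging probability, so its coverage coefficient is finite. The learner is not given this coefficient, and (7) applies.

In $\bar{\mathsf P}$, going keeps the episode live with probability $s\ge1/2$. Stopping keeps it live with probability at most $p\le s/4$. So always going is optimal and has value $\beta$, while stopping at step 1 yields at most $3\beta/4$.

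In evaluation, the output in (7) must equal $\beta$, whereas the value in $\mathsf P$ is $p^{H-1}/H\le\beta/4$. In optimization, the output must go at step 1, which loses $\beta/2$ in $\mathsf P$. In both cases,
$$K(C,H)\ge\frac{\beta/2}{H^{-1}p^{H/2}}\ge2^{-H}(C/2)^{H/2}=(C/8)^{H/2}.\qquad∎$$

**Proof of Theorem 7.** Let $p=3/C\le1/4$ and $g=1/(4H)$. The actions are $0$ and $1$. Step 1 has a single cell. Each later step has cells $G_h$, $S_h$ and an absorbing cell $Z_h$. Action $1$ has reward $-g$ in $G_h$ for $2\le h<H$, and reward $4g$ in $S_H$. All other rewards are zero. The instance $\mathsf P$ evolves as follows.

- The initial type $z\in\{0,1\}$ is uniform. States in $G_h$ are *stuck* or *free*.
- At step 1, the action $a\ne z$ leads to stuck $G_2$. The action $a=z$ leads to free $G_2$ and to $S_2$ with probability $p/(1-p)$ each, and otherwise to $Z_2$.
- Stuck $G_h$ leads to stuck $G_{h+1}$ under both actions.
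- From free $G_h$ or from $S_h$, action $1$ leads to $S_{h+1}$ and action $0$ leads to free $G_{h+1}$.

The logging policy plays $a\ne z$ with probability $p$ at step 1. It plays action $1$ with probability $p$ in $S_H$, and is uniform elsewhere. Stuck $G_h$, free $G_h$ and $S_h$ then have probability $p$ each at every step $h\ge2$. In particular, $\|\bar r_H\|_H=4gp$.

*Coverage in $\mathsf P$.* The ratios at step 1, in stuck states and in $Z_h$ are at most $1/p$, $2/p$ and $8$. Under any policy, free $G_h$ and $S_h$ have total probability at most $2p/(1-p)\le3p$. Their state-action pairs have logging probability at least $p^2$. So all policies are $C$-covered.

*The average.* In $\bar{\mathsf P}$, step 1 leads to $G_2$ with probability $2p$ and to $S_2$ with probability $p$, whatever the action. Hence $G_h\cup S_h$ has probability $3p$ under every policy, and all policies are again $C$-covered. Thus (7) applies even to learners that are given $C$. The type at step 2 is independent of the logged first action, so for $H=3$ the cell-level trajectories also agree.

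In $\bar{\mathsf P}$, action $0$ in $G_h$ leads to $G_{h+1}$. Action $1$ leads to $G_{h+1}$ or $S_{h+1}$ with equal probability. The optimal value of $S_h$ is $4g$. Write the optimal value of $G_h$ as $4g-u_h$. Then
$$u_H=4g,\qquad u_h=\min\{u_{h+1},\ g+u_{h+1}/2\},$$
where the two terms correspond to actions $0$ and $1$. By induction $u_h>2g$, so action $1$ is strictly better in $G_2,\dots,G_{H-1}$. Every policy reaches each of these cells with positive probability. The output in (7) therefore takes action $1$ in all of them.

*Loss in $\mathsf P$.* This output ignores $z$, so it becomes stuck with probability $1/2$. It then pays $g$ at each of $H-2$ steps, although action $0$ is free and has the same effect. Hence
$$K(C,H)\ge\frac{g(H-2)/2}{4gp}=\frac{(H-2)C}{24}.\qquad∎$$

**Proof of Theorem 5, part 2.** Proceed backward in $h$. Fit every class to the targets of $f_{h+1}$ on the training data, and let $f_h$ be the fit with the smallest holdout loss. The function $f_{h+1}$ is independent of the data at step $h$. Applying the argument for (5) to both datasets shows that, with probability at least $1-2\delta$, for all $h$ and $k$,
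$$\|f_h-Tf_{h+1}\|_h\le4\min_{g\in\mathcal F^k_h}\|g-Tf_{h+1}\|_h+6\sigma_k .$$

Fix $k$. Starting from $g_{H+1}=0$, let $g_h\in\mathcal F_h^k$ be closest to $Tg_{h+1}$, at distance $\alpha_h$. Put $b_h=5\|g_h-Tf_{h+1}\|_h+6\sigma_k$ and $b_{H+1}=0$. Then $b_h$ bounds both $\|f_h-Tf_{h+1}\|_h$ and $\|f_h-g_h\|_h$.

Coverage of all policies gives $\|Tf_{h+1}-Tg_{h+1}\|_h\le\sqrt C\|f_{h+1}-g_{h+1}\|_{h+1}$. Thus $b_h\le5\alpha_h+6\sigma_k+5\sqrt C\,b_{h+1}$, and
$$\mathrm{be}_0(f)\le\tfrac{15}2(5\sqrt C)^{H-1}\big(\mathrm{apx}_0(\mathcal F^k)+H\sigma_k\big).$$

For any policy $\pi$, telescoping gives $\mathbb Ef_1(x_1,\pi)-V(\pi)=\sum_h\langle d_h^\pi,f_h-T^\pi f_{h+1}\rangle$, where $V(\pi)$ and $T^\pi$ are its value and backup operator. In optimization, apply this to the greedy policy and to $\pi^\star$, using $T^{\pi^\star}\le T$. The suboptimality is at most $2\sqrt C\,\mathrm{be}_0(f)$.

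In evaluation, the direct estimate has error at most $\sqrt C\,\mathrm{be}_0(f)+\sigma$. Here $\sigma$ comes from Hoeffding's inequality for the $M$ possible fits at step 1, which fits within the same union bound. Both losses satisfy (2) with $K=4(5\sqrt C)^H$. ∎

**Proof of Theorem 8.** Let $g=1/12$, and let the actions be $0$ and $1$. Define $\mathsf P$ as follows.

- At step 1, action $a$ has reward $0$ and leads to the cell $X$ with type $a$.
- In $X$, action $0$ has reward $-g$ and leads to $Z$. Action $1$ has reward $0$. It leads to $Z$ from type $1$ and to $Y$ from type $0$.
- At step 3, rewards in $Z$ are $0$. In $Y$, action $0$ has reward $-4g$ and action $1$ has reward $0$.

The logging policy always plays $0$ in $Y$ and is uniform elsewhere. Let $\mathsf P'$ be the average of $\mathsf P$, with the reward of action $1$ in $Y$ changed to $-4g$. That action is never logged, so $\mathsf P$ and $\mathsf P'$ generate the same cell-level transition data.

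Let $\pi_a$ play $a$ in $X$ and $1$ elsewhere. In $\mathsf P$, the policy $\pi_1$ never reaches $Y$ and has the optimal value $0$. In $\mathsf P'$, action $1$ in $X$ has value $-2g$, so $\pi_0$ is optimal with value $-g$. Each optimal policy visits only pairs of logging probability at least $1/4$, so it is $4$-covered.

Let $\bar r_2,\bar r_3$ be the reward functions of $\mathsf P$, and let $Q'$ be the optimal Q-function of $\mathsf P'$. Writing constant functions as numbers, take
$$\mathcal F^1=\big(\{0,-g\},\ \{\bar r_2\},\ \{\bar r_3\}\big),\qquad\mathcal F^2=\big(\{0,-g,-2g\},\ \{\bar r_2,Q'_2\},\ \{\bar r_3,Q'_3\}\big).$$
In both instances, all three operators map $\bar r_3$ to $\bar r_2$, and map $\bar r_2$ into $\{0,-g\}$. In $\mathsf P'$, they map $Q_3'$ to $Q_2'$, and map $Q_2'$ into $\{-g,-2g\}$. So $\mathcal F^1$ is complete in $\mathsf P$, and $\mathcal F^2$ is complete in $\mathsf P'$.

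A cell-level policy that plays $1$ in $X$ with probability $t$ loses at least $(1-t)g$ in $\mathsf P$ and at least $tg$ in $\mathsf P'$. These losses sum to $1/12>2/25$. Lemma 9, with $\ell_1=\ell_2=1/25$, proves the claim. ∎

## References

- A. Antos, C. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- A. Farahmand, C. Szepesvári. Model selection in reinforcement learning. *Machine Learning*, 2011.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
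- J. Lee, G. Tucker, O. Nachum, B. Dai, E. Brunskill. Oracle inequalities for model selection in offline reinforcement learning. *NeurIPS*, 2022a.
- J. Lee, G. Tucker, O. Nachum, B. Dai. Model selection in batch policy optimization. *ICML*, 2022b.
- O. Lepski. A problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 1990.
- H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
- P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, N. Jiang. Model selection for off-policy evaluation: new algorithms and experimental protocol. *NeurIPS*, 2025.
- Q. Liu, L. Li, Z. Tang, D. Zhou. Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS*, 2018.
- A. Nie et al. OPERA: automatic offline policy evaluation with re-weighted aggregates of multiple estimators. *NeurIPS*, 2024.
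- Y. Su, P. Srinath, A. Krishnamurthy. Adaptive estimator selection for off-policy evaluation. *ICML*, 2020.
- P. Thomas, E. Brunskill. Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*, 2016.
- G. Tucker, J. Lee. Improved estimator selection for off-policy evaluation. *ICML Workshop on Reinforcement Learning Theory*, 2021.
- M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. *ICML*, 2020.
- L. van der Laan, V. Syrgkanis, N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.
- T. Xie, N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.
- J. Zitovsky, D. de Marchi, R. Agarwal, M. Kosorok. Revisiting Bellman errors for offline model selection. *ICML*, 2023.
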